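\documentclass[11pt,a4paper]{article}
\usepackage{a4wide}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\M}{\mathcal M}
\newcommand{\T}{\mathcal T}
\newcommand{\Sys}{\mathcal S}
\newcommand{\C}{\mathbb C}
\newcommand{\TT}{\mathbb T}
\newcommand{\XX}{\mathbb X^{>}}
\newcommand{\h}{\mathsf H}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\title{One storage function for all passive interconnections:\\
optimal robustness among normalized realizations,\\ up to an absolute constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For every minimal, finite-dimensional, passive linear time-invariant system we construct a storage function that is suited to all passive interconnections at once. In any passive network of such systems, the realizations normalized with these storage functions have, at every frequency, at least $c$ times the robustness margin of any other normalized realization of the components. The margins include the distance to instability and the passivity radius, for unstructured complex perturbations of the joint coefficient matrix. The constant $c>0$ is absolute, although the value we obtain is very small. Standard choices of the storage function can lose a factor proportional to the order. No such constant exists if non-normalized realizations are admitted in the comparison.
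\end{abstract}

\section{Introduction}
We study how to choose coordinates for a passive system that will be connected to other passive systems. Passivity survives interconnection, and large models are therefore commonly assembled from components that were modelled separately. Each quadratic storage function of a component yields a \emph{normalized} realization, the discrete-time counterpart of a port-Hamiltonian one. These realizations share a transfer function, but they react differently to errors in their coefficients. In a modular approach, one of them has to be selected before the network is known.

We show that this costs at most a constant factor. Our components are discrete-time systems
\begin{equation}\label{sys}
x_{k+1}=Ax_k+Bu_k,\qquad y_k=Cx_k+Du_k,
\end{equation}
with $x_k\in\C^n$, $u_k,y_k\in\C^m$ and $n,m\ge1$. We write $\M=\{A,B,C,D\}$ and $\T(z)=C(z-A)^{-1}B+D$, where a scalar stands for that multiple of the identity. All models are assumed to be minimal. To each passive model we assign a storage function that depends on this model alone. Theorem~\ref{main} compares this assignment with a designer who knows the network and the frequency of interest, and who may then pick any normalized realization of the components, even one that mixes their states. Under unstructured complex perturbations of the coefficients, that designer gains at most a factor $1/c$. The constant does not depend on the orders, the number of ports, the number of components or the interconnection. Strict passivity is not needed, and the result carries over to continuous time.

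The freedom in the storage function was first exploited for robustness by Beattie, Mehrmann and Van Dooren \cite{BMV}, who proposed the analytic center of the passivity inequality; see also \cite{BMNV}. Mehrmann and Van Dooren maximized the passivity radius in continuous time \cite{MVc}. In \cite{MVd}, which is our starting point, they constructed normalized discrete-time realizations whose passivity radius is at least a number $\Xi$ determined by $\T$. Fast algorithms for $\Xi$ are given in \cite{MiV}, and descriptor systems are treated in \cite{BPV}. These works optimize one robustness measure of an isolated system. The literature on finite word length effects, e.g.\ \cite{FG}, does consider feedback loops, but for a given plant. We are not aware of an earlier result that covers all interconnections with one realization.

The known choices do not have this property. We give a scalar example of order $n$ in which the extremal solutions, their geometric mean, the analytic center and the solution of \cite{MVd} all lose a factor of at least $n/16$. No normalized realization loses more than a factor $3n+3$, so this is the worst possible behaviour up to a constant.

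The proof has two steps. First, we show that a change of interconnection alters the resolvent only by a map that is bounded from the smallest storage norm to the largest one. This yields a frequency-dependent scale that belongs to the component and bounds its margin in every network. The argument is modelled on Weyl's theorem on the invariance of the essential spectrum. Second, we build one storage function that is adapted to this scale at all frequencies, with the help of the interpolating functions of Jones \cite{Jon}.

Sections~\ref{sec:prelim} and \ref{sec:norm} deal with passive systems and normalized realizations. In Section~\ref{sec:margin} we define the margin and state the main theorem. Sections~\ref{sec:scale} and \ref{sec:construct} contain the two steps just described, and Section~\ref{sec:proof} combines them. The examples are in Section~\ref{sec:examples}.

\section{Passive systems}\label{sec:prelim}
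We write $\TT$ for the unit circle. For $X>0$ we put $\|x\|_X:=(x^\h Xx)^{1/2}$. The induced norm of a matrix $G$ from $\|\cdot\|_X$ to $\|\cdot\|_Y$ is $\|G\|_{X\to Y}$, and $\|G\|_X:=\|G\|_{X\to X}$. Norms without a subscript are Euclidean or spectral.

Let $s(x,u):=2\Re\,u^\h(Cx+Du)$ be the supply rate. The linear matrix inequality (LMI)
\[
W(X,\M):=\begin{bmatrix}X-A^\h XA&C^\h-A^\h XB\\ C-B^\h XA&D^\h+D-B^\h XB\end{bmatrix}\ge0
\]
is equivalent, for $X>0$, to the dissipation inequality
\begin{equation}\label{diss}
\|Ax+Bu\|_X^2\le\|x\|_X^2+s(x,u)\qquad\text{for all }x,u.
\end{equation}
We denote the set of its positive definite solutions by $\XX=\XX(\M)$, and call $\M$ \emph{passive} if this set is nonempty. The model is \emph{strictly passive} if $A$ has its spectrum in the open unit disc and $\T(z)+\T(z)^\h>0$ on $\TT$.

For a minimal passive model, $\XX$ is compact and has elements $X_-$ and $X_+$ such that
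\[
0<X_-\le X\le X_+\qquad\text{for all }X\in\XX ,
\]
see \cite{Wil,AKP,MVd}. We abbreviate their norms to $\|\cdot\|_-$ and $\|\cdot\|_+$.

We call $F\in\C^{m\times n}$ a \emph{passive feedback} if $s(x,Fx)\le0$ for all $x$, and we put $A_F:=A+BF$. The zero matrix is a passive feedback. By \eqref{diss}, every passive feedback satisfies
\begin{equation}\label{contr}
\|A_F\|_X\le1,\qquad \|(v-A_F)^{-1}\|_X\le\frac1{|v|-1}\qquad(X\in\XX,\ |v|>1).
\end{equation}

The \emph{aggregate} of minimal passive models $\M_1,\dots,\M_q$ is the model whose four coefficient matrices are block diagonal, with those of the $\M_j$ as blocks. It is minimal and passive. A block diagonal matrix solves its LMI exactly when each block solves the LMI of its component. The solution set of the aggregate is invariant under congruence with the matrices $\diag(\pm I,\dots,\pm I)$, so its extremal elements are block diagonal. Hence
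\begin{equation}\label{agg}
X_\pm(\M)=\diag\big(X_\pm(\M_1),\dots,X_\pm(\M_q)\big).
\end{equation}

\section{Normalized passive realizations}\label{sec:norm}
Following \cite{MVd}, we call a model \emph{normalized} if $I\in\XX$. Every $X\in\XX$ gives the normalized realization
\[
\M_X:=\{TAT^{-1},TB,CT^{-1},D\},\qquad T=X^{1/2},
\]
and all normalized minimal realizations of $\T$ arise in this way, up to a unitary change of state. By a Schur complement argument, $\M$ is normalized if and only if
\[
\begin{bmatrix}I&A&B\\A^\h&I&C^\h\\B^\h&C&D^\h+D\end{bmatrix}\ge0 .
\]
Exchanging the first two block rows and columns shows that the dual model $\{A^\h,C^\h,B^\h,D^\h\}$ is then normalized too.

The next lemma turns a Lyapunov matrix that lies roughly between $X_-$ and $X_+$ into an exact solution of the LMI.

\begin{lemma}\label{normalize}
Let $F$ be a passive feedback, and let $L>0$ satisfy $\|A_F\|_L\le1$, $X_-\le aL$ and $L\le bX_+$. Then
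\begin{equation}\label{infconv}
\|x\|_X^2:=\min_{e\in\C^n}\Big(\tfrac12\|x-e\|_+^2+\tfrac12\|x+e\|_-^2+\|e\|_L^2\Big)
\end{equation}
defines a matrix $X\in\XX$ with $L/(2b+1)\le X\le(2a+1)L$.
\end{lemma}
\begin{proof}
The minimum is a Hermitian form in $x$. Taking $e=x$ gives the upper bound. The lower bound follows from
\[
\frac1{2b}\|x-e\|_L^2+\|e\|_L^2\ge\frac{\|x\|_L^2}{2b+1}.
\]
Given $x$ and $u$, let $e$ be the minimizer for $x$. For $x':=Ax+Bu$ we use the vector $e':=A_Fe$ in \eqref{infconv}. Since $x'\mp e'=A(x\mp e)+B(u\mp Fe)$, inequality \eqref{diss} for $X_+$ and $X_-$ gives
\[
\|x'\|_X^2-\|x\|_X^2\le\tfrac12s(x-e,u-Fe)+\tfrac12s(x+e,u+Fe)=s(x,u)+s(e,Fe)\le s(x,u).\qedhere
\]
\end{proof}

\section{The robustness margin}\label{sec:margin}
At a fixed frequency, a passive environment imposes a relation
\begin{equation}\label{term}
u+y=\Gamma(u-y),\qquad\|\Gamma\|\le1,
\end{equation}
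on the port variables. We call the scattering matrix $\Gamma$ a \emph{termination}. A pair $(u,y)$ satisfies \eqref{term} for some termination if and only if $\Re\,u^\h y\le0$. For an aggregate, $\Gamma$ may couple all the components. Let $\Sys:=\left[\begin{smallmatrix}A&B\\C&D\end{smallmatrix}\right]$.

\begin{definition}
For $z\in\TT$ and a termination $\Gamma$, the \emph{margin} $\sigma_\M(z,\Gamma)$ is the least norm of a complex matrix $\Delta$ for which
\[
(\Sys+\Delta)\begin{bmatrix}x\\u\end{bmatrix}=\begin{bmatrix}zx\\y\end{bmatrix}
\]
has a solution with $(x,u)\ne0$ that satisfies \eqref{term}.
\end{definition}

The usual robustness measures are infima of $\sigma_\M$ over sets of pairs $(z,\Gamma)$ that do not depend on the state coordinates.
\begin{enumerate}
\item The pairs $(z,-I)$, $z\in\TT$, impose $u=0$ and give the distance of $A$ to instability.
\item All pairs together give the passivity radius, i.e., the distance to the models that are not strictly passive.
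\item If a passive network has the scattering function $\Gamma(z)$, then the pairs $(z,\Gamma(z))$ give the smallest perturbation of the components that creates an undamped oscillation in the closed loop.
\end{enumerate}
One can also restrict $z$ to a frequency band, or let $\Gamma$ run through the terminations obtained by closing the external ports of a network. The following theorem, our main result, applies to all these measures.

\begin{theorem}\label{main}
There is an absolute constant $c>0$, and for every minimal passive model $\M$ there is a matrix $X_*(\M)\in\XX(\M)$, with the following property. Let $\M$ be the aggregate of any minimal passive models $\M_1,\dots,\M_q$, $q\ge1$, and put
\[
X_*:=\diag\big(X_*(\M_1),\dots,X_*(\M_q)\big).
\]
Then
\begin{equation}\label{mainineq}
\sigma_{\M_{X_*}}(z,\Gamma)\ \ge\ c\,\sigma_{\M_X}(z,\Gamma)
\end{equation}
for all $z\in\TT$, all terminations $\Gamma$ and all $X\in\XX(\M)$. For a real model, $X_*(\M)$ is real.
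\end{theorem}

The competitor $X$ may depend on $z$ and $\Gamma$, and it need not be block diagonal. The proof gives $c=10^{-36}$. We have not tried to optimize this value; the content of the theorem is that $c$ depends on nothing.

We first reduce the margin to a resolvent norm. The solutions of \eqref{term} are $u=(\Gamma+I)a$, $y=(\Gamma-I)a$ with $a\in\C^m$. Therefore
\[
\sigma_\M(z,\Gamma)=\min_{\|(x,a)\|=1}\ \left\|\begin{bmatrix}zx\\y\end{bmatrix}-\Sys\begin{bmatrix}x\\u\end{bmatrix}\right\|\Big/\left\|\begin{bmatrix}x\\u\end{bmatrix}\right\| .
\]
The numerator and the denominator never vanish together, so $\sigma_\M$ is continuous in $\Gamma$. It thus suffices to treat $\|\Gamma\|<1$.

In that case \eqref{term} reads $y=-Zu$ with $Z+Z^\h>0$. Since $D+D^\h\ge0$, the matrix $D+Z$ is invertible, and $F:=-(D+Z)^{-1}C$ is a passive feedback. Moreover,
\begin{equation}\label{Ndef}
\sigma_\M(z,\Gamma)=\sigma_{\min}(N(z)),\qquad N(w):=\begin{bmatrix}w-A&-B\\C&D+Z\end{bmatrix}.
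\end{equation}
With $R(w):=(w-A_F)^{-1}$, block elimination gives
\[
N(w)^{-1}=\begin{bmatrix}R(w)&G_{12}(w)\\G_{21}(w)&G_{22}(w)\end{bmatrix},\qquad G_{12}=RB(D+Z)^{-1},\quad G_{21}=FR,
\]
where $G_{22}$ does not depend on the state coordinates.

\begin{lemma}\label{reduce}
Let $\M$ be normalized, let $\M'$ be any minimal realization of the same transfer function, and let $\|\Gamma\|<1$. If $\sigma':=\sigma_{\M'}(z,\Gamma)>0$, then
\[
\|R(z)\|\le\frac1{\sigma_\M(z,\Gamma)}\le2\|R(z)\|+\frac3{\sigma'} .
\]
\end{lemma}
\begin{proof}
The first inequality is clear. Put $v:=(1+\sigma'/2)z$. Applying \eqref{Ndef} to $\M'$, we get $\|G_{22}(z)\|\le1/\sigma'$ and $\|G_{22}(v)\|\le2/\sigma'$.

For $g\in\C^m$, the vectors $x=G_{12}(v)g$ and $u=G_{22}(v)g$ satisfy $Ax+Bu=vx$ and $Cx+Du=g-Zu$. By \eqref{diss},
\[
\sigma'\|x\|^2\le(|v|^2-1)\|x\|^2\le2\Re\,u^\h(g-Zu)\le4\|g\|^2/\sigma' .
\]
Thus $\|G_{12}(v)\|\le2/\sigma'$. The same argument for the dual model, with $Z^\h$ and $\bar v$, gives $\|G_{21}(v)\|\le2/\sigma'$.

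Since $R(z)=(I+(v-z)R(z))R(v)$, and the two factors commute, both $G_{12}(z)$ and $G_{21}(z)$ have norm at most $\|R(z)\|+2/\sigma'$. Adding the norms of the block diagonal and the off-diagonal part of $N(z)^{-1}$ completes the proof.
\end{proof}

Davies and Simon \cite{DS} proved that $\|(z-G)^{-1}\|\le\cot(\pi/(4n))/\dist(z,\Lambda(G))$ for an $n\times n$ contraction $G$ and $z\in\TT$ outside its spectrum $\Lambda(G)$. In Lemma~\ref{reduce} we have $\dist(z,\Lambda(A_F))\ge\sigma'$. This gives a bound that holds without any choice of the storage function.

\begin{corollary}\label{any}
If $\M$ is minimal and normalized of order $n$, then $\sigma_\M(z,\Gamma)\ge\sigma_{\M'}(z,\Gamma)/(3n+3)$ for every minimal realization $\M'$ of the same transfer function, every $z\in\TT$ and every termination $\Gamma$.
\end{corollary}

For a single frequency and a single feedback, the best resolvent norm can be read off from the extremal solutions. The proof uses the series of Rota \cite{Rot}.

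\begin{lemma}\label{value}
Let $F$ be a passive feedback, let $z\in\TT$ be such that $R:=(z-A_F)^{-1}$ exists, and put $\beta:=\sup_{k\ge1}\|R^k\|_{+\to-}^{1/k}$. Then
\[
\beta\le\min_{X\in\XX}\|R\|_X\le6\beta .
\]
\end{lemma}
\begin{proof}
The first inequality follows from $\|R^k\|_{+\to-}\le\|R\|_X^k$. The matrix
\[
L:=\sum_{k\ge0}(2\beta^2)^{-k}(R^k)^\h X_-R^k
\]
satisfies $X_-\le L\le2X_+$, $\|A_F\|_L\le1$ and $\|R\|_L\le\sqrt2\,\beta$. Lemma~\ref{normalize} gives $X\in\XX$ with $L/5\le X\le3L$, and so $\|R\|_X\le\sqrt{30}\,\beta$.
\end{proof}

The matrix constructed in this proof depends on $z$ and $F$. The next two sections remove that dependence.

\section{Changing the interconnection}\label{sec:scale}
The ratio between $\|\cdot\|_+$ and $\|\cdot\|_-$ can be arbitrarily large. Nevertheless, the following estimate holds.

\begin{lemma}\label{smooth}
For passive feedbacks $F_1,F_2$ and $|v|>1$,
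\[
\|(v-A_{F_1})^{-1}-(v-A_{F_2})^{-1}\|_{-\to+}\le\frac2{|v|-1}.
\]
\end{lemma}
\begin{proof}
By \eqref{diss}, the Hermitian form
\[
p(x,u)^2:=s(x,u)+|v|^2\|x\|_-^2-\|Ax+Bu\|_-^2
\]
is nonnegative, so $p$ is a seminorm. Let $x_i:=(v-A_{F_i})^{-1}f$ and $u_i:=F_ix_i$. Then $Ax_i+Bu_i=vx_i-f$ and $s(x_i,u_i)\le0$. With \eqref{contr} we obtain
\[
p(x_i,u_i)^2\le2|v|\,\|x_i\|_-\|f\|_--\|f\|_-^2\le\frac{|v|+1}{|v|-1}\|f\|_-^2 .
\]
The differences $e:=x_1-x_2$ and $u:=u_1-u_2$ satisfy $Ae+Bu=ve$. We now use \eqref{diss} for $X_+$ and the triangle inequality for $p$:
\[
(|v|^2-1)\|e\|_+^2\le s(e,u)=p(e,u)^2\le4\,\frac{|v|+1}{|v|-1}\|f\|_-^2 .\qedhere
\]
\end{proof}

This suggests that we consider invertibility up to terms that are controlled by the extremal norms.

\begin{definition}
Let $z\in\TT$, $r>0$ and $K\ge1$. A matrix $X>0$ is \emph{$K$-regular for $G$ at $(z,r)$} if
\begin{enumerate}
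\item[R1.] $\|x\|_X\le K\big(\|(z-G)x\|_X/r+\|x\|_-\big)$ for all $x$;
\item[R2.] $(z-G)P+E=I$ for some matrices with $\|P\|_X\le K/r$ and $\|E\|_{X\to+}\le K$.
\end{enumerate}
\end{definition}

Both conditions remain true when $r$ is decreased. If $\|(z-G)^{-1}\|_X\le1/r$, then $X$ is $1$-regular for $G$ at $(z,r)$.

\begin{lemma}\label{change}
Let $F_1,F_2$ be passive feedbacks. If $X\in\XX$ is $K$-regular for $A_{F_1}$ at $(z,r)$, then it is $5K$-regular for $A_{F_2}$ at $(z,r)$.
\end{lemma}
\begin{proof}
Write $A_i:=A_{F_i}$, $R_i:=((1+r)z-A_i)^{-1}$ and $S_i:=(z-A_i)R_i=I-rzR_i$. By \eqref{contr}, $R_i$ has norm at most $1/r$ with respect to $X$, $X_-$ and $X_+$. By Lemma~\ref{smooth}, $\|S_1-S_2\|_{-\to+}\le2$.

Condition R1 for $A_1$, applied to $R_1x$, gives $r\|R_1x\|_X\le K(\|S_1x\|_X+\|x\|_-)$. We also have
\[
\|S_1x\|_X\le\|S_2x\|_X+2\|x\|_-\le\|(z-A_2)x\|_X/r+2\|x\|_- .
\]
From $x=S_1x+rzR_1x$ it follows that
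\[
\|x\|_X\le(1+K)\|(z-A_2)x\|_X/r+(2+3K)\|x\|_- ,
\]
which proves R1 for $A_2$.

Let $P,E$ be as in R2 for $A_1$, and put $Q:=I+rzP$, so that $\|Q\|_X\le1+K$. Then
\[
I=S_1+rzR_1\big((z-A_1)P+E\big)=S_1Q+rzR_1E=(z-A_2)P'+E',
\]
with $P':=R_2Q$ and $E':=(S_1-S_2)Q+rzR_1E$. These matrices satisfy $\|P'\|_X\le(1+K)/r$ and $\|E'\|_{X\to+}\le2+3K$.
\end{proof}

We next eliminate $X$ as well. For $w\in\C$ and $t>0$, define the norm
\[
\nu_{w,t}(x):=\big(\|x\|_-^2+t^{-2}\|(w-A)x\|_+^2\big)^{1/2}.
\]

\begin{definition}
The closed disc with center $w_0$ and radius $t>0$ is \emph{tame} if for every $x\in\C^n$ there is a $\C^n$-valued function $\eta$, analytic near the disc, such that $\eta(w_0)=x$ and
\[
\nu_{w,t}(\eta(w))\le144\,\nu_{w_0,t}(x)\qquad(|w-w_0|\le t).
\]
The \emph{scale} $d(w)$ of $\M$ at $w\in\C$ is the largest $d\in[0,1]$ such that all closed discs of positive radius contained in $\{v:|v-w|<d\}$ are tame.
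\end{definition}

The scale depends only on $A$, $X_-$ and $X_+$. By its definition it satisfies
\begin{equation}\label{lip}
|d(w)-d(w')|\le|w-w'| .
\end{equation}

\begin{lemma}\label{tame}
Let $F$ be a passive feedback, $X\in\XX$, $z\in\TT$ and $r:=1/\|(z-A_F)^{-1}\|_X>0$. Then $d(z)\ge r/10$. If $\M$ is an aggregate, the same bound holds for the scale of each component.
\end{lemma}
\begin{proof}
By \eqref{contr} we have $r\le2$. By Lemma~\ref{change}, $X$ is $5$-regular for $A$ at $(z,r)$. Let $P,E$ be as in R2, and put $Q(w):=I+(w-z)P$. For $|w-z|\le r/10$ we have $\|Q(w)\|_X\le3/2$ and $\|Q(w)^{-1}\|_X\le2$.

Consider a closed disc with center $w_0$ and radius $t$ inside $\{|w-z|<r/10\}$. Given $x$ with $\nu_{w_0,t}(x)=1$, define
\[
\eta(w):=Q(w)^{-1}Q(w_0)x .
\]
The identity $(z-A)Q(w)=(w-A)-(w-z)E$ gives
\begin{align*}
(w-A)\eta(w)&=(w_0-A)x+E\big((w-z)\eta(w)-(w_0-z)x\big)\\
&=(w_0-A)x+(w-w_0)EQ(w)^{-1}x .
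\end{align*}
On the disc we therefore have $\nu_{w,t}(\eta(w))\le3\|x\|_X+1+10\|x\|_X$. Condition R1 yields
\[
\|x\|_X\le5\|(w_0-A)x\|_+/r+\tfrac12\|x\|_X+5\|x\|_- .
\]
As $t\le r/10$, this implies $\|x\|_X\le11$. Hence $\nu_{w,t}(\eta(w))\le144$, and the disc is tame.

For an aggregate, $A$ and $X_\pm$ are block diagonal by \eqref{agg}. If $x$ is supported in one block, we may replace $\eta$ by its part in that block. The disc is thus tame for each component.
\end{proof}

In particular, $d>0$ on $\TT$. To see this, take $F=-(I+D)^{-1}C$, for which $y=-u$ and $s(x,Fx)=-2\|Fx\|^2$. If $A_Fx=zx$ with $z\in\TT$, then \eqref{diss} forces $u=y=0$. This means $Ax=zx$ and $Cx=0$, so $x=0$ by observability. Lemma~\ref{tame} therefore applies at every $z\in\TT$.

\section{Constructing the storage function}\label{sec:construct}
We now construct a solution of the LMI that is regular at the scale $d(z)$ for all $z\in\TT$ simultaneously. Put
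\[
\delta(w):=\frac{d(w)}{100},\qquad \nu_w:=\nu_{w,\delta(w)},\qquad\Sigma:=\{w:\ \delta(w)\le1-|w|\le9\delta(w)\}.
\]
Since $d$ is continuous and positive on $\TT$, the set $\Sigma$ is a compact subset of the open unit disc. Let $\lambda$ be the measure on $\Sigma$ with density $(1-|w|^2)^{-2}$ with respect to area. The following lemma is an instance of the construction of Jones \cite{Jon}. A proof is included in Appendix~A.

\begin{lemma}\label{jones}
There are functions $\phi_w$, $w\in\Sigma$, which are analytic on a common neighbourhood of the closed unit disc and depend continuously on $w$, such that
\[
\phi_w(w)=1,\qquad|\phi_w(v)|\le4,\qquad\int_\Sigma|\phi_w(v)|^2\,d\lambda(w)\le410\qquad(|v|\le1).
\]
\end{lemma}

For either extremal norm, $A$ is a contraction. By the dilation theorem \cite{SF}, there is a unitary operator $U$ on a larger Hilbert space such that $\phi_w(A)$ is the compression of $\phi_w(U)$. The spectral theorem gives $\int\|\phi_w(U)^*y\|^2d\lambda\le410\|y\|^2$. The Cauchy--Schwarz inequality then yields
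\begin{equation}\label{bessel}
\Big\|\int_\Sigma\phi_w(A)\eta(w)\,d\lambda\Big\|_\pm^2\le410\int_\Sigma\|\eta(w)\|_\pm^2\,d\lambda
\end{equation}
for every square integrable function $\eta$. We define $L>0$ by
\begin{equation}\label{Ldef}
\|x\|_L^2:=\min\Big\{\|x_0\|_+^2+\int_\Sigma\nu_w(\eta(w))^2d\lambda\ :\ x=x_0+\int_\Sigma\phi_w(A)\eta(w)\,d\lambda\Big\}.
\end{equation}
This is a quotient of a Hilbert space norm, so the minimizing pair $(x_0,\eta)$ depends linearly on $x$. In matrix terms,
\[
L^{-1}=X_+^{-1}+\int_\Sigma\phi_w(A)\Big(X_-+\frac{(w-A)^\h X_+(w-A)}{\delta(w)^2}\Big)^{-1}\phi_w(A)^\h\,d\lambda .
\]
From \eqref{bessel}, the choice $\eta=0$, and the inequality $\nu_w(Ax)\le\nu_w(x)$, we obtain
\begin{equation}\label{Lprops}
\tfrac1{21}\|x\|_-\le\|x\|_L\le\|x\|_+,\qquad\|A\|_L\le1 .
\end{equation}
We define $X_*(\M)$ to be the matrix given by Lemma~\ref{normalize} for this $L$ and $F=0$. Thus
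\begin{equation}\label{Xstar}
X_*(\M)\in\XX,\qquad L/3\le X_*(\M)\le883\,L .
\end{equation}

The definition of $L$ involves the norms $\nu_w$ only on $\Sigma$, which is separated from $\TT$. The next lemma carries this information across the gap. Let $\kappa:=800$.

\begin{lemma}\label{key}
For all $z\in\TT$ and $x\in\C^n$ we have $\|x\|_L\le\kappa^4\nu_z(x)$.
\end{lemma}
\begin{proof}
Let $\Omega:=\{w:\ |1-|w||\le8\delta(w)\}$. This set contains $\TT$, and $\delta>0$ on it. The number
\[
\mu:=\sup\{\|x\|_L/\nu_w(x):\ w\in\Omega,\ x\ne0\}
\]
is finite because $\nu_w\ge\|\cdot\|_-$. We show that $\mu\le\kappa^4$.

Fix $w_0\in\Omega$ and $x$ with $\nu_{w_0}(x)=1$. Put $\delta_0:=\delta(w_0)$ and $t_0:=1-|w_0|$. The disc $|w-w_0|\le5\delta_0$ is tame, and on it $0.95\,\delta_0\le\delta(w)\le1.05\,\delta_0$ by \eqref{lip}. Hence there is an analytic function $\eta$ with
\begin{equation}\label{family}
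\eta(w_0)=x,\qquad\nu_w(\eta(w))\le\frac5{0.95}\cdot144\le\kappa\qquad(|w-w_0|\le5\delta_0).
\end{equation}
We distinguish three cases.

\emph{Case 1: $t_0\le-\delta_0$.} By \eqref{contr} and \eqref{Lprops},
\[
\|x\|_L\le\|x\|_+\le\|(w_0-A)x\|_+/\delta_0\le1 .
\]

\emph{Case 2: $2\delta_0\le t_0\le8\delta_0$.} On the disc $\mathbb B:=\{|w-w_0|\le\delta_0/2\}$ we have $1.5\,\delta_0\le1-|w|\le8.5\,\delta_0$ and $0.995\,\delta_0\le\delta(w)\le1.005\,\delta_0$. Therefore $\mathbb B\subset\Sigma$. The function $g(w):=(1-|w|^2)^2/\mathrm{area}(\mathbb B)$ satisfies $\int_{\mathbb B}g\,d\lambda=1$ and $g\le400$ on $\mathbb B$. By the mean value property of $\eta$,
\[
x=x_0+\int_{\mathbb B}\phi_w(A)\,g(w)\eta(w)\,d\lambda,\qquad x_0:=\int_{\mathbb B}g(w)\,(I-\phi_w(A))\eta(w)\,d\lambda .
\]
The function $v\mapsto(1-\phi_w(v))/(w-v)$ is analytic near the closed unit disc. It is bounded on $\TT$ by $5/(1-|w|)\le5/\delta(w)$. Von Neumann's inequality \cite{SF} gives
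\[
\|(I-\phi_w(A))\eta(w)\|_+\le5\|(w-A)\eta(w)\|_+/\delta(w)\le5\kappa ,
\]
so $\|x_0\|_+\le5\kappa$. Furthermore, $\int_{\mathbb B}g^2\nu_w(\eta)^2d\lambda\le400\kappa^2$. By \eqref{Ldef}, $\|x\|_L\le25\kappa$.

\emph{Case 3: $-\delta_0<t_0<2\delta_0$.} On the circle $|w-w_0|=5\delta_0$ we have $|1-|w||\le7\delta_0\le8\delta(w)$. The circle thus lies in $\Omega$, and $\|\eta(w)\|_L\le\kappa\mu$ on it by \eqref{family}. On the quarter of this circle that is centered in the direction of $w_0/|w_0|$, we have
\[
|w|\ge|w_0|+5\delta_0/\sqrt2\ge1+\delta(w).
\]
There Case~1 gives the better bound $\|\eta(w)\|_L\le\kappa$. Since $\log\|\eta\|_L$ is subharmonic, it follows that $\|x\|_L\le\kappa\mu^{3/4}$.

Together, the three cases give $\mu\le\max(25\kappa,\kappa\mu^{3/4})$, and hence $\mu\le\kappa^4$.
\end{proof}

\begin{theorem}\label{regular}
For every minimal passive model $\M$ and every $z\in\TT$, the matrix $X_*(\M)$ is $K_1$-regular for $A$ at $(z,\delta(z))$, where $K_1:=3380\,\kappa^4$.
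\end{theorem}
\begin{proof}
We first prove that $L$ is $65\kappa^4$-regular. For $w\in\Sigma$ we have $|z-w|\ge1-|w|\ge\delta(w)$. By \eqref{lip}, it follows that $\delta(z)\le2|z-w|$.

Let $(x_0,\eta)$ be the minimizing pair in \eqref{Ldef} for a vector $f$, and define the linear maps
\[
Pf:=\int_\Sigma\phi_w(A)\frac{\eta(w)}{z-w}\,d\lambda,\qquad Ef:=x_0-\int_\Sigma\phi_w(A)\frac{(w-A)\eta(w)}{z-w}\,d\lambda .
\]
Then $(z-A)P+E=I$. Definition \eqref{Ldef} gives $\|P\|_L\le2/\delta(z)$. Since $\|(w-A)\eta(w)\|_+/|z-w|\le\nu_w(\eta(w))$, inequality \eqref{bessel} gives $\|E\|_{L\to+}\le21$. This proves R2.

For R1, let $f:=(z-A)x$ and $x':=x-Pf$, so that $(z-A)x'=Ef$. By Lemma~\ref{key} and \eqref{Lprops},
\begin{align*}
\|x\|_L&\le\|Pf\|_L+\kappa^4\big(\|x\|_-+21\|Pf\|_L+\|Ef\|_+/\delta(z)\big)\\
&\le65\kappa^4\big(\|f\|_L/\delta(z)+\|x\|_-\big).
\end{align*}
By \eqref{Xstar}, passing from $L$ to $X_*(\M)$ costs at most a factor $\sqrt{3\cdot883}<52$.
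\end{proof}

\section{Maximizing all margins at once}\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Let $F$ be a passive feedback of the aggregate such that $R:=(z-A_F)^{-1}$ exists. Let $X\in\XX(\M)$, and put $r:=1/\|R\|_X$ and $t:=r/1000$.

By Lemma~\ref{tame}, every component has $\delta(z)\ge t$. By Theorem~\ref{regular}, every $X_*(\M_j)$ is therefore $K_1$-regular at $(z,t)$ for the state matrix of $\M_j$. In view of \eqref{agg}, regularity passes to the aggregate with the same constant: for R1 this is Minkowski's inequality, and for R2 we take block diagonal matrices $P$ and $E$. Lemma~\ref{change} now shows that $X_*$ is $K_2$-regular for $A_F$ at $(z,t)$, with $K_2:=5K_1$.

Let $P,E$ be the matrices in R2 for $A_F$. Then $R=P+RE$, and
\[
\|Rf\|_-\le\|Pf\|_{X_*}+\|R\|_X\|Ef\|_+\le2K_2\|f\|_{X_*}/t .
\]
Condition R1, applied to $Rf$, gives $\|Rf\|_{X_*}\le3K_2^2\|f\|_{X_*}/t$. We have proved
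\begin{equation}\label{resolvent}
\|(z-A_F)^{-1}\|_{X_*}\le K_3\,\|(z-A_F)^{-1}\|_X,\qquad K_3:=3000K_2^2 .
\end{equation}

Now let $\|\Gamma\|<1$, let $F$ be the corresponding feedback, and suppose that $\sigma':=\sigma_{\M_X}(z,\Gamma)>0$. Then $\|R\|_X\le1/\sigma'$. Lemma~\ref{reduce} and \eqref{resolvent} give $1/\sigma_{\M_{X_*}}(z,\Gamma)\le(2K_3+3)/\sigma'$. This is \eqref{mainineq} with $c:=1/(2K_3+3)>10^{-36}$. The case $\|\Gamma\|=1$ follows by continuity.

If the model is real, then so are $X_\pm$, and $d(\bar w)=d(w)$. The functions of Appendix~A then satisfy $\phi_{\bar w}(\bar v)=\overline{\phi_w(v)}$. The norms \eqref{Ldef} and \eqref{infconv} are therefore invariant under conjugation, so $X_*(\M)$ is real.
\end{proof}

Combining \eqref{resolvent} with Lemma~\ref{value} describes the resulting realization in terms of the extremal solutions alone.

\begin{corollary}
In the setting of Theorem~\ref{main}, for every passive feedback $F$ and every $z\in\TT\setminus\Lambda(A_F)$,
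\[
1\ \le\ \frac{\|(z-A_F)^{-1}\|_{X_*}}{\sup_{k\ge1}\big\|X_-^{1/2}(z-A_F)^{-k}X_+^{-1/2}\big\|^{1/k}}\ \le\ 6K_3 .
\]
\end{corollary}

For a continuous-time model $\dot x=Ax+Bu$, $y=Cx+Du$, let $\XX$ be the set of all $X>0$ with $2\Re\,x^\h X(Ax+Bu)\le s(x,u)$ for all $x,u$. The realizations $\M_X$ are then the normalized port-Hamiltonian ones of \cite{MVc}. We define the margin as before, with $z$ on the imaginary axis.

\begin{corollary}
Theorem~\ref{main} holds for minimal passive continuous-time models, with the same constant $c$.
\end{corollary}
\begin{proof}
For $h>0$, let $\M^h$ be the discrete-time model
\[
x_{k+1}=x_k+h(A\hat x_k+Bu_k),\qquad y_k=h(C\hat x_k+Du_k),\qquad\hat x_k:=\tfrac12(x_k+x_{k+1}).
\]
This bilinear transformation preserves minimality and commutes with aggregation. It also preserves the set $\XX$, because $\|x_{k+1}\|_X^2-\|x_k\|_X^2=2h\Re\,\hat x_k^\h X(A\hat x_k+Bu_k)$.

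Fix one free ultrafilter on $\mathbb N$. For every model, define $X_*(\M)$ as the limit of $X_*(\M^{1/j})$ along this ultrafilter, taken in the compact set $\XX$.

Let $Z+Z^\h>0$, and let $N^h$ be the matrix \eqref{Ndef} for $\M^h$ with the termination $y=-hZu$. Then $N^h(e^{\imath\omega h})/h\to N(\imath\omega)$ as $h\to0$. We divide \eqref{mainineq} by $h$ and pass to the limit. This proves the claim for $\|\Gamma\|<1$, and continuity in $\Gamma$ gives the rest.
\end{proof}

\begin{remark}
The matrix $X_*(\M)$ is unchanged by a change of port variables $\{A,BV,V^\h C,V^\h DV\}$ with $V$ invertible, since this affects neither $A$ nor $\XX$. Its near optimality therefore does not depend on the physical units chosen at the ports.

We do not give an efficient algorithm for the scale $d$. However, for $\|\Gamma\|<1$ the condition $\sigma_{\M_X}(z,\Gamma)\ge t$ is the LMI
\[
N(z)^\h\diag(X,I)N(z)\ge t^2\diag(X,I).
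\]
For any finite list of such pairs $(z,\Gamma)$, the best compromise in $\XX$ can thus be found by bisection and semidefinite programming. Theorem~\ref{main} guarantees that its loss stays bounded as the list grows.
\end{remark}

\section{Two scalar examples}\label{sec:examples}
We recall the construction of \cite{MVd}. For a strictly passive model, let $\Xi$ be the supremum of those $\xi<1$ for which
\[
\M_\xi:=\Big\{\frac A{1-\xi},\frac B{1-\xi},\frac C{1-\xi},\frac{D-\xi I}{1-\xi}\Big\}
\]
is strictly passive. Every solution $X$ of $W(X,\M_\Xi)\ge0$ lies in $\XX(\M)$, and the realization of $\T$ normalized with it has passivity radius at least $\Xi$. The \emph{analytic center} \cite{BMV,BMNV} is the maximizer of $\det W(X,\M)$ over $\XX$.

Our first example shows that the usual choices of $X$ cannot replace $X_*$.

\begin{theorem}\label{ex1}
Let $n\ge2$ and $\T(z)=\alpha+\gamma z^{-n}$ with $\alpha=1/(2n)$ and $\gamma=2^{-n}\alpha$. Some normalized realization of $\T$ has distance to instability at least $1/2$. This distance is at most $8/n$ if the realization is normalized with $X_-$, with $X_+$, with their geometric mean, with the analytic center, or with any solution of $W(X,\M_\Xi)\ge0$.
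\end{theorem}
\begin{proof}
For any $0<\gamma\le\alpha$, take the model $\{J,e_1,\gamma e_n^{\mathsf T},\alpha\}$, where $J$ is the lower shift matrix. For $X=\diag(p_1,\dots,p_n)>0$, the quadratic form of $W$ is
\[
\sum_{i<n}(p_i-p_{i+1})|x_i|^2+p_n|x_n|^2+2\gamma\Re(\bar ux_n)+(2\alpha-p_1)|u|^2 .
\]
Thus $X\in\XX$ if and only if $p_1\ge\dots\ge p_n$ and $p_n(2\alpha-p_1)\ge\gamma^2$. For the values in the theorem we can take $p_i=4^{1-i}\alpha$. The normalized state matrix is then $J/2$, which proves the first claim.

Let $U:=\diag(\omega,\omega^2,\dots,\omega^n)$ with $\omega=e^{2\pi\imath/n}$. Then $W(U^\h XU,\M)$ is unitarily similar to $W(X,\M)$. The extremal solutions and the analytic center are unique, so they commute with $U$ and are diagonal. It follows that $X_\pm=(\alpha\pm\sqrt{\alpha^2-\gamma^2})I$. These two matrices and their geometric mean all give the normalized state matrix $J$.

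For the analytic center, the product of the differences $p_i-p_{i+1}$ is maximal for given $p_1$ and $p_n$. These differences are therefore equal, and $p_i\ge p_1/2$ for $i\le k:=\lceil n/2\rceil$.

Finally, $\Xi$ solves $\alpha-\Xi=\gamma(1-\Xi)^{-n}$, so $0<\Xi<1/(2n)$. The transfer function of $\M_\Xi$ is a multiple of $1+z^{-n}$. This is the case $\gamma=\alpha$ above, in which $X_-=X_+$. The solution of $W(X,\M_\Xi)\ge0$ is thus unique, and the normalized state matrix of $\M$ is $(1-\Xi)J$ up to unitary similarity. Note that $(1-\Xi)^n\ge1/2$.

In each case the normalized state matrix $A$ is such that $(I-A)^{-1}$ is nonnegative, with entries at least $1/2$ in the positions $1\le j\le i\le k$. Testing with $e_1+\dots+e_k$ gives $\|(I-A)^{-1}\|\ge(k+1)/4\ge n/8$.
\end{proof}

The second example shows that the competitors in Theorem~\ref{main} must be normalized. Against all minimal realizations, the factor $3n+3$ of Corollary~\ref{any} can be improved by at most a logarithm, whichever realization is chosen.

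\begin{theorem}\label{ex2}
Let $\T(z)=2+z^{-n}$. Suppose that a minimal realization has both its distance to instability and its passivity radius at least $t$ times their suprema over all minimal realizations. Then $t\le2\log(82n^3)/n$.
\end{theorem}
\begin{proof}
The state matrix is nilpotent, so it can be made arbitrarily small by a similarity. The first supremum is therefore $1$. The second is at least $\Xi\ge1/(3n)$, because $2-\xi>(1-\xi)^{-n}$ for $\xi=1/(3n)$. We may assume $1/n\le t\le1$.

Put $R(w):=(w-A)^{-1}$. We have $\T(1)=3$, and a perturbation of $C$ of norm $3/\|R(1)B\|$ moves this value to $0$. Hence $\|R(1)B\|\le9n/t$. In the same way, $\|CR(1)\|\le9n/t$.

For $w:=1-t/2$, the bound $\|R(1)\|\le1/t$ gives $\|R(w)\|\le2/t$. By the resolvent identity,
\[
e^{nt/2}-1\le\T(w)-\T(1)=(1-w)\,CR(1)\big(I+(1-w)R(w)\big)R(1)B\le81n^2/t .
\]
Thus $e^{nt/2}\le82n^3$.
\end{proof}

\section{Conclusion}
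We have shown that the storage function of a minimal passive system can be fixed without knowledge of its environment. Among normalized realizations, and for unstructured complex perturbations, this choice is optimal up to an absolute constant at every frequency and in every passive network. The standard choices can lose a factor proportional to the order, and the comparison cannot be extended to all realizations. We do not know the best value of the constant. We also leave open the efficient computation of $X_*$, and the case in which the perturbations of several components are required to be block diagonal.

\section*{Appendix A}
We prove Lemma~\ref{jones}. We first show that, with $b:=24\pi$,
\begin{equation}\label{carleson}
\int_\Sigma\frac{(1-|v|^2)(1-|w|^2)}{|1-\bar wv|^2}\,d\lambda(w)\le b\qquad(|v|<1).
\end{equation}
Write $w=(1-t)\zeta$ with $\zeta=e^{\imath\theta}$. Then $(1-|w|^2)\,d\lambda\le dt\,d\theta/t$. If $w\in\Sigma$, then \eqref{lip} gives $\delta(\zeta)/1.01\le t\le9\delta(\zeta)/0.91$. On each ray we thus have $\int dt/t\le\log10<3$. Moreover,
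\[
|1-\bar\zeta v|\le|1-\bar wv|+t\le2|1-\bar wv| .
\]
Since the Poisson kernel $(1-|v|^2)/|1-\bar\zeta v|^2$ has integral $2\pi$, inequality \eqref{carleson} follows.

For $w\in\Sigma$ define
\[
k_w(v):=\frac{1-|w|^2}{1-\bar wv},\qquad V_w(v):=\int_{\omega\in\Sigma,\ |\omega|\ge|w|}\frac{1+\bar\omega v}{1-\bar\omega v}\,(1-|\omega|^2)\,d\lambda(\omega),
\]
and
\[
\phi_w(v):=k_w(v)\exp\Big(\frac{V_w(w)-V_w(v)}{4b}\Big).
\]
These functions are analytic on a common neighbourhood of the closed unit disc, they depend continuously on $w$, and $\phi_w(w)=1$.

The real part of the fraction in $V_w$ is $(1-|\omega v|^2)/|1-\bar\omega v|^2$. For $|\omega|\ge|w|$ we have $1-|\omega w|^2\le2(1-|w|^2)$, so $\Re V_w(w)\le2b$ by \eqref{carleson}. For fixed $v$ with $|v|\le1$,
\[
\Re V_w(v)\ge H(|w|),\qquad H(\tau):=\int_{\omega\in\Sigma,\ |\omega|\ge\tau}|k_\omega(v)|^2\,d\lambda(\omega).
\]
Consequently $|\phi_w(v)|^2\le e\,|k_w(v)|^2\exp(-H(|w|)/(2b))$. As $|k_w(v)|\le2$, this gives $|\phi_w(v)|\le4$. The function $H$ is nonincreasing and absolutely continuous, so the substitution $a=H(|w|)$ yields
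\[
\int_\Sigma|\phi_w(v)|^2\,d\lambda(w)\le e\int_0^\infty e^{-a/(2b)}\,da=48\pi e<410 .\qquad\qed
\]

\begin{thebibliography}{99}
\bibitem{AKP} D.~Z. Arov, M.~A. Kaashoek and D.~R. Pik. Minimal and optimal linear discrete time-invariant dissipative scattering systems. \emph{Integral Equations Operator Theory}, 29:127--154, 1997.

\bibitem{BMNV} D. Bankmann, V. Mehrmann, Y. Nesterov and P. Van Dooren. Computation of the analytic center of the solution set of the linear matrix inequality arising in continuous- and discrete-time passivity analysis. arXiv:1904.08202, 2019.

\bibitem{BMV} C.~A. Beattie, V. Mehrmann and P. Van Dooren. Robust port-Hamiltonian representations of passive systems. \emph{Automatica}, 100:182--186, 2019.

\bibitem{BPV} P. Benner, A. Prajapati and P. Van Dooren. Robust forms for passive descriptor systems. arXiv:2609.39465, 2026.

\bibitem{DS} E.~B. Davies and B. Simon. Eigenvalue estimates for non-normal matrices and the zeros of random orthogonal polynomials on the unit circle. \emph{J. Approx. Theory}, 141:189--213, 2006.

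\bibitem{FG} I.~J. Fialho and T.~T. Georgiou. On stability and performance of sampled-data systems subject to wordlength constraint. \emph{IEEE Trans. Automat. Control}, 39:2476--2481, 1994.

\bibitem{Jon} P.~W. Jones. $L^\infty$ estimates for the $\bar\partial$ problem in a half-plane. \emph{Acta Math.}, 150:137--152, 1983.

\bibitem{MVc} V. Mehrmann and P. Van Dooren. Optimal robustness of port-Hamiltonian systems. \emph{SIAM J. Matrix Anal. Appl.}, 41:134--151, 2020.

\bibitem{MVd} V. Mehrmann and P. Van Dooren. Optimal robustness of passive discrete time systems. arXiv:1909.06871, 2019.

\bibitem{MiV} T. Mitchell and P. Van Dooren. Root-max problems, hybrid expansion-contraction, and quadratically convergent optimization of passive systems. arXiv:2109.00974, 2021.

\bibitem{Rot} G.-C. Rota. On models for linear operators. \emph{Comm. Pure Appl. Math.}, 13:469--472, 1960.

\bibitem{SF} B. Sz.-Nagy and C. Foia\c{s}. \emph{Harmonic Analysis of Operators on Hilbert Space}. North-Holland, Amsterdam, 1970.

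\bibitem{Wil} J.~C. Willems. Dissipative dynamical systems, Part II: Linear systems with quadratic supply rates. \emph{Arch. Rational Mech. Anal.}, 45:352--393, 1972.
\end{thebibliography}

\end{document}
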